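# Emulating arbitrary tests at the Fisher information bound: double robustness and surrogates in model-X inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maxway conditional randomization test (CRT) of Li and Liu uses information about the outcome, often learned from surrogates, to protect against errors in the exposure model. For sample averages, semiparametric theory gives more: a bias that is a pure product of errors, and extra power from surrogates. We show that, for weak signals, both gains extend to every statistic.

Suppose that each of $n$ independent observations estimates means under an ideal law without bias, with bounded weights, and more precisely than one ideal observation. Suppose also that each ideal law is within relative error $\delta$ of a known reference. Then every procedure with $K$ outputs on the ideal data has an explicit counterpart on the real data whose output law is within $O(\delta\log K)$ in total variation. This order is sharp. The bound is free of $n$ and needs no smoothness or contiguity.

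With working models fitted on separate data, any CRT thus yields a $p$-value that is exactly valid if either the exposure model or the outcome model is correct. Its type-I error inflation is bounded by a product of $\chi^2$ errors. When the models are uniformly accurate and the dependence in each unit is weak, it nearly reproduces the law of a correctly specified CRT $p$-value. For a partly labeled binary outcome, it does so at nearly the efficient effective sample size. The construction takes exponential time in general, and we prove a matching exponential lower bound on the number of black-box calls.

## 1 Introduction

Studies of health records often test whether an exposure $X$ is independent of an outcome $Y$ given many covariates $Z$. They face two obstacles. The law of $X\mid Z$ must be estimated, and $Y$ is verified for only a few patients, while a noisy surrogate $S$ is recorded for all.

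When the test statistic is an average, both obstacles have classical remedies. One replaces each summand by an influence function, which removes first-order model error and extracts the information in $S$. The appeal of the CRT, however, is that its statistic may be a random forest, a scan over subgroups, or anything else. Such a statistic need not have an influence function. This paper asks whether the same gains are still available.

### 1.1 Background

Let $(X_i,Y_i,Z_i)$, $i\le n$, be independent, and consider $H_0: X_i\perp Y_i\mid Z_i$ for all $i$. The CRT of Candès et al. (2018) draws $\mathbf x^{(1)},\dots,\mathbf x^{(M)}$ from a model for $\mathbf x\mid\mathbf Z$ and reports

$$
p_{\rm CRT}=\frac{1+\sum_{j=1}^M\mathbf 1\{T(\mathbf y,\mathbf x^{(j)},\mathbf Z)\ge T(\mathbf y,\mathbf x,\mathbf Z)\}}{M+1}. \tag{1}
$$

If the model is correct, this $p$-value is valid for every $T$. Otherwise its inflation can be as large as the total variation error of the model for the whole vector $\mathbf x$ (Berrett et al., 2020).

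Li and Liu (2023) restrict $T$ to depend on $Z$ through low-dimensional summaries $g,h$, and resample $X$ given both. Their inflation bound has the form $2\Delta_x\Delta_y+\Delta_{x|g,h}$, which they call almost doubly robust. It leaves three gaps.

- The last term is not a product of errors.
- With per-unit errors $d_x,d_y$, the first term is of order $nd_xd_y$. They reach $\sqrt n\,d_xd_y$ for two bilinear statistics.
- Surrogates help to learn $g$, but unlabeled units contribute no direct evidence against $H_0$.

### 1.2 Our contribution

**An emulation theorem.** Theorem 2 turns a variance comparison for single observations into a comparison of all procedures with $K$ outputs. The error is $O(\delta\log K)$, where $\delta$ bounds the signal in one observation. Each unit may have its own parameter, and the total signal $n\delta^2$ may diverge. For bounded-score linear families, strictly larger Fisher information therefore suffices to reproduce the power function of every test, up to $O(\delta)$ (Corollary 3).

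**Consequences for the CRT.** Theorem 6 addresses all three gaps, for any statistic of the full covariates. Validity is exact if either model is correct, and the inflation bound is a pure product. For weak dependence and uniformly accurate models, the new test behaves like a correctly specified CRT on nearly $\lambda^*n$ labeled units. If $\lambda$ is the labeling rate and $\rho^2$ is the fraction of $\operatorname{Var}(Y\mid Z)$ explained by $S$, the rates are as follows.

| Scenario | Effective labeling rate $\lambda^*$ |
|---|---|
| (F) Fully labeled; any $X$ and $Y$ | $1$ |
| (A) Binary $Y$; arbitrary surrogate | $\{\rho^2+(1-\rho^2)/\lambda\}^{-1}$ |
| (N) Binary $Y$; nondifferential surrogate, $S\perp X\mid(Y,Z)$ | $\rho^2+(1-\rho^2)\lambda$ |

**Lower bounds.** Neither the order $\delta\log K$ nor the rates $\lambda^*$ can be improved (Propositions 4 and 7). For the linear families above, Theorem 5 determines the cost of black-box access. One call to the test suffices if the experiments are Blackwell ordered. Otherwise the number of calls must be exponential in $n\delta^2$.

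### 1.3 Related work

Double robustness is known for particular statistics. These include the generalized covariance measure (Shah and Peters, 2020), the distilled CRT (Niu et al., 2024), and kernel statistics (Zhang et al., 2024). Reyero-Lobo et al. (2026) obtain product bounds for sequential tests built on fitted predictors. Ai and Niu (2026) calibrate score statistics by permutation, with exact validity under marginal independence. The external-data CRT of Zhang, Chen and Leng (2026) allows any statistic, but its inflation bound is first order.

Li and Liu also propose taking the maximum of two Maxway $p$-values. This is valid if either model is correct, but its bound retains a non-product term. Our exact validity rests on a centering argument like that of betting tests (Shaer et al., 2023).

The unit-level correction in (A) is the augmented inverse probability weight of Robins et al. (1994), which also underlies prediction-powered inference (Angelopoulos et al., 2023). The correction in (N) is the observed-data score. The rates $\lambda^*$ are thus classical for averages. What is new is their attainment for arbitrary tests.

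Comparison of experiments for $K$-decision problems is treated by Torgersen (1991). Information matrices order Gaussian shift experiments (Hansen and Torgersen, 1974), but Gaussian approximation of nonparametric experiments generally requires smoothness (Ray and Schmidt-Hieber, 2018). The less noisy order, which Makur and Polyanskiy (2018) characterize by $\chi^2$ comparisons, tensorizes. It controls mutual information rather than power functions.

The closest construction is that of Lou, Bresler and Pananjady (2024), who convert a signed kernel into a sampler at a cost governed by its negative mass. Our kernels may have substantial negative mass in every coordinate, so we transform the procedure instead of the data. The proof uses Lindeberg replacement, as in Mossel et al. (2010), together with an entropy potential that removes any need for small influences.

## 2 Method

### 2.1 Motivation: a simple model

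Let $X_i,Y_i$ be fair signs with $\mathbb E X_iY_i=\theta_i$, where the $\theta_i$ are small but otherwise arbitrary. We observe no labels, only independently flipped copies $S_i$ with $\mathbb E[S_i\mid X_i,Y_i]=\rho Y_i$, where $0<\rho<1$. Then $W_i=X_iS_i$ has mean $\rho\theta_i$.

Suppose our test was designed for data $V_i$ that equal $X_iY_i$ with probability $\pi$ and are blank otherwise. Let $\nu$ be the null law of $V_i$. For every function $f$,

$$
\nu f+\frac{\pi}{2\rho}\,W_i\{f(1)-f(-1)\}
$$

is unbiased for $\mathbb E f(V_i)$. The correction has second moment at most $(\pi/\rho^2)\,\nu(f^2)$. For averages, then, a surrogate is worth $\rho^2$ labels.

Applying this formula to each argument of a test gives an unbiased estimate of its rejection probability. That estimate need not lie in $[0,1]$, even when $n=1$, so it does not define a test. We will clip at every coordinate. The difficulty is to show that the $n$ clipping errors do not accumulate.

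### 2.2 Correction kernels

All spaces are standard Borel, and $Pf$ denotes an integral. We observe independent $W_i\sim P_i$, where $P_i$ is unknown. For each $i$ we choose an ideal sample space $\mathcal V_i$ and a known reference law $\nu_i$ on it.

We also choose a *correction kernel* $A_i(w,\cdot)$. This is a signed kernel on $\mathcal V_i$ with total mass zero and $|A_i|(w,\mathcal V_i)\le B$, where $B\ge1$. Write $A_if(w)=\int f(v)A_i(w,dv)$, and define the *ideal law* by

$$
P_i^\circ f=\nu_if+P_i(A_if).
$$

Thus $\nu_if+A_if(W_i)$ is unbiased for $P_i^\circ f$. Products over $i$ are denoted by $P$, $P^\circ$ and $\nu$.

A *procedure with $K\ge2$ outputs* is a measurable map $\varphi$ into the probability simplex in $\mathbb R^K$. Its coordinates are the probabilities of the outputs, so $P^\circ\varphi$ is its output law on ideal data. A test has $K=2$, and the $p$-value (1) has $K=M+1$.

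### 2.3 The emulator

Fix $\gamma\in(0,1/2)$ and put $\tau=\gamma/(8B)$. For a simplex-valued function $f$ on $\mathcal V_i$, define

$$
m_k=\nu_if_k,\qquad z_k=\frac{f_k}{m_k}-1,\qquad c_k=\max\{-\tau,\min(z_k,\tau)\},\qquad \bar c=\sum_km_kc_k,
$$

with $z_k=0$ when $m_k=0$. Set

$$
(\mathcal T_if)_k(w)=m_k\{1+A_i(c_k-\bar c)(w)\}. \tag{2}
$$

These coordinates sum to one. They are nonnegative because $|A_i(c_k-\bar c)|\le2B\tau=\gamma/4$.

> **Algorithm 1 (emulator).**
>
> **Input:** a procedure $\varphi$ on $\prod_i\mathcal V_i$; the pairs $(\nu_i,A_i)$; the parameter $\gamma$; data $W_1,\dots,W_n$.
>
> Set $F_0=\varphi$. **For** $i=1,\dots,n$, define
> $$F_i(w_{1:i},v_{i+1:n})=\mathcal T_i\big[F_{i-1}(w_{1:i-1},\,\cdot\,,v_{i+1:n})\big](w_i).$$
>
> **Output:** a draw from $\psi(W_1,\dots,W_n)$, where $\psi=F_n$.

## 3 Validity and power of the emulator

All proofs are in the Appendix.

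### 3.1 Conditions for exact validity

Define the standardized bias of unit $i$ by

$$
\kappa_i=\sup_{f\text{ bounded}}\frac{|P_i(A_if)|}{\operatorname{sd}_{P_i}(A_if)},
$$

where $0/0=0$ and $x/0=\infty$ for $x>0$.

**Theorem 1 (validity).** *For every $\varphi$ and all laws $P_1,\dots,P_n$,*

$$
d_{\rm TV}(P\psi,\nu\varphi)\le\Big(\sum_i\kappa_i^2\Big)^{1/2}.
$$

*In particular, if $P_i^\circ=\nu_i$ for every $i$, then $P\psi=\nu\varphi$.*

No closeness between $P_i$ and a working model is assumed here.

### 3.2 Bound on the emulation error

**Theorem 2 (emulation).** *Suppose that, for every $i$:*

- **(V)** *$P_i\{(A_if)^2\}\le(1-\gamma)\,\nu_i(f^2)$ for all bounded measurable $f$;*
- **(W)** *$P_i^\circ=(1+\vartheta_i)\nu_i$ with $|\vartheta_i|\le\delta\le1$.*

*Then, for every $n$ and every procedure $\varphi$ with $K$ outputs,*

$$
d_{\rm TV}(P\psi,P^\circ\varphi)\le\frac{360\,B}{\gamma}\,\delta\log K .
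$$

Condition (V) says that a real observation estimates means more precisely than an ideal one. Condition (W) says that each ideal observation carries a weak signal. The emulator does not depend on $P$ or $\delta$, so a single $\psi$ matches $\varphi$ at all such laws simultaneously.

To express this through Fisher information, fix laws $\mu_0,\nu_0$. Fix bounded $\mathbb R^d$-valued functions $\xi,\zeta$, centered under $\mu_0,\nu_0$ respectively. Consider

$$
P_\theta=\bigotimes_{i\le n}(1+\theta_i^\top\xi)\mu_0,\qquad
P^\circ_\theta=\bigotimes_{i\le n}(1+\theta_i^\top\zeta)\nu_0,\qquad \theta_i\in[-\delta,\delta]^d. \tag{3}
$$

The information matrices at zero are $I=\operatorname{Cov}\xi$ and $J=\operatorname{Cov}\zeta$. We say that $\psi$ *emulates $\varphi$ with error $\epsilon$* if $\sup_\theta d_{\rm TV}(P_\theta\psi,P_\theta^\circ\varphi)\le\epsilon$.

In statements about (3), we assume $0<\delta\le\delta_0$. The positive constants $\delta_0,c,C,K_0$ depend only on $(\mu_0,\nu_0,\xi,\zeta)$.

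**Corollary 3.** *If $I-J$ is positive definite, every procedure with $K$ outputs in (3) can be emulated with error $C\delta\log K$, for every $n$.*

### 3.3 Lower bounds

**Proposition 4 (the order is sharp).** *In (3), let $d=1$. Suppose that $\xi\le a$ and $\nu_0(\zeta\ge b)>0$ for some $b>a>0$. For every $K\ge K_0$, there are $n$ and a procedure with $K$ outputs that cannot be emulated with error below $c\min(1,\delta\log K)$.*

This is compatible with $I>J$. For example, let $\xi$ be a fair sign, and let $\zeta$ equal $\pm2$ with probability $1/16$ each and zero otherwise.

A *black-box wrapper* is a randomized algorithm that sees the real data, evaluates a deterministic test $\varphi$ at adaptively chosen points, and returns a decision. Write $\zeta\le_{\rm cx}\xi$ if $\nu_0G(\zeta)\le\mu_0G(\xi)$ for every convex $G:\mathbb R^d\to\mathbb R$. For (3), this is the Blackwell order.

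**Theorem 5 (cost of black-box access).** *Consider (3).*

1. *If $\zeta\le_{\rm cx}\xi$, a wrapper with one call emulates every test exactly.*
2. *Otherwise, any wrapper that emulates every deterministic test with error $1/4$ needs at least $\frac12e^{cn\delta^2}-2$ calls in the worst case.*
3. *If $I-J$ is positive definite and $0<\epsilon<1$, then error $C\delta+\epsilon$ is attainable with $Ce^{Cn\delta^2}n\epsilon^{-2}\log(2n/\epsilon)$ calls.*

Part 3 bounds the number of calls only, not the running time.

## 4 Construction for conditional independence testing

We condition on $\mathbf Z$ and on the separate data used to fit the models. Let $Q_i,R_i$ be working laws for $X_i,Y_i$. Write

$$
D_i=P_i^{XY}-P_i^X\otimes P_i^Y,\qquad \Delta_i^X=P_i^X-Q_i .
$$

The measure $D_i$ records all conditional covariances between functions of $X_i$ and functions of $Y_i$. The null hypothesis says that every $D_i$ is zero.

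In the ideal experiment, unit $i$ shows a labeled pair with probability $\pi_i=(1-2\gamma)\lambda_i^*$ and a blank $*$ otherwise. With $\mathbf e_v$ denoting a point mass, take

$$
\nu_i=\pi_i\,Q_i\otimes R_i+(1-\pi_i)\mathbf e_* .
$$

Let $\varphi$ be the $p$-value (1), computed from the nonblank units with samplers $Q_i$ and any statistic $T$. It is valid under $\nu$. Let $p_{\rm em}$ be the output of Algorithm 1 with the kernels below. We drop the index $i$ when defining them.

### 4.1 Fully labeled data

In scenario (F), $W=(X,Y)$ has working law $\mu=Q\otimes R$. Put

$$
A(W,\cdot)=\pi\,(\mathbf e_X-Q)\otimes(\mathbf e_Y-R),\qquad \Delta^Y=P^Y-R,\qquad t=1 .
$$

We may take $B=4$.

### 4.2 Surrogate-assisted data

Now $Y$ is binary, $R$ is nondegenerate, and $W=(X,S,L,LY)$. The label indicator $L\sim\operatorname{Bernoulli}(\lambda)$ is independent of $(X,Y,S)$, with $\lambda\in(0,1)$ known.

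Choose a working channel for $S\mid Y$, which may depend on $Z_i$. Together with $R$ and an independent $X\sim Q$, it determines the working law $\mu$. Let $\sigma(Y)$ be $Y$ standardized under $R$, and put

$$
\bar\sigma(S)=\mathbb E_\mu[\sigma(Y)\mid S],\qquad \rho^2=\mathbb E_\mu\bar\sigma(S)^2 .
$$

Take $\lambda^*$ from the table in Section 1.2, and define

$$
U=\begin{cases}\bar\sigma(S)+\dfrac L\lambda\{\sigma(Y)-\bar\sigma(S)\}&\text{in (A)},\\[2mm]
\{L\sigma(Y)+(1-L)\bar\sigma(S)\}/\lambda^*&\text{in (N)},\end{cases}
\qquad A(W,\cdot)=\pi U\,(\mathbf e_X-Q)\otimes(\sigma R).
$$

Here $\sigma R$ is the measure with density $\sigma$ with respect to $R$. We may take $B=8\max_i\lambda_i^*/\lambda$ in (A) and $B=4$ in (N).

Put $\Delta^Y=(\mathbb E_PU)\,\sigma R$, and let $t$ be the slope of $\mathbb E_P[U\mid Y]$ on $\sigma(Y)$, with $t=1$ if $Y$ is degenerate.

- In (A), $\Delta^Y=P^Y-R$ and $t=1$, whatever the true law of the surrogate.
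- In (N), the same holds if the working channel is correct. For any true channel, $\Delta^Y=0$ if the working laws of $Y\mid Z$ and $S\mid Z$ are both correct.

### 4.3 Guarantees

Let $d_{x,i}=\|d\Delta_i^X/dQ_i\|_{L^2(Q_i)}$ and $d_{y,i}=\|d\Delta_i^Y/dR_i\|_{L^2(R_i)}$. Bounds involving these errors or $\chi^2$ divergences are asserted when those quantities are finite.

**Theorem 6 (the emulated CRT).** *In each of the scenarios (F), (A) and (N), the following hold for every statistic $T$ and every $\alpha\in[0,1]$.*

**(a) Exact double robustness.** *Under $H_0$, if for each $i$ either $\Delta_i^X=0$ or $\Delta_i^Y=0$, then $\mathbb P(p_{\rm em}\le\alpha)\le\alpha$.*

**(b) Product bounds.** *Under $H_0$, if $P_i\ge c_0\mu_i$ for all $i$ and some $c_0>0$, then*

$$
\mathbb P(p_{\rm em}\le\alpha)\le\alpha+\Big(\frac1{c_0}\sum_i\lambda_i^*d_{x,i}^2d_{y,i}^2\Big)^{1/2}. \tag{4}
$$

*In (F) and (A), $H_0$ alone implies*

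$$
\mathbb P(p_{\rm em}\le\alpha)\le\alpha+\Big(\sum_i\chi^2(Q_i\|P_i^X)\,\chi^2(R_i\|P_i^Y)\Big)^{1/2}. \tag{5}
$$

**(c) Power.** *Put*

$$
\widetilde P_i=Q_i\otimes R_i+t_iD_i+\Delta_i^X\otimes\Delta_i^Y .
$$

*Suppose that $P_i\le(1+\gamma)\mu_i$ and $|d\widetilde P_i/d(Q_i\otimes R_i)-1|\le\delta\le1$ for all $i$. Let $p^\circ$ be the CRT $p$-value when unit $i$ has law $\widetilde P_i$ and is retained with probability $(1-2\gamma)\lambda_i^*$. Then*

$$
d_{\rm TV}(p_{\rm em},p^\circ)\le 360\,B\gamma^{-1}\delta\log(M+1).
$$

The law $\widetilde P_i$ has marginals $Q_i,R_i$, so the benchmark CRT is correctly specified. It has the true conditional covariances, up to the product error and the factor $t_i$. If the working models are correct, it is exactly the true law of $(X_i,Y_i)$.

**Convergence rate example 1 (binary data).** In (F), let $X,Y$ be binary, with true and working marginal probabilities bounded away from $0$ and $1$. Suppose the two fitted probabilities have uniform errors at most $\epsilon_x,\epsilon_y$, and that $|\operatorname{Cov}(X_i,Y_i\mid Z_i)|\le\theta$. Let all three bounds tend to zero.

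The inflation is then $O(\sqrt n\,\epsilon_x\epsilon_y)$. Part (c) applies with $\delta=C(\theta+\epsilon_x\epsilon_y)$ and $\gamma=C(\sqrt\delta+\epsilon_x+\epsilon_y)$. The benchmark discards a vanishing fraction of the sample, and the emulation error is $O(\sqrt\delta\log(M+1))$. This holds however the covariance varies with $Z_i$, and whether or not $n\theta^2$ is bounded.

**Convergence rate example 2 (Gaussian linear model).** Take Li and Liu's linear example, with centered Gaussian $Z$ and unit noise variances. Suppose the fitted linear means have root mean square errors $\epsilon_x,\epsilon_y\le1/3$.

Each divergence in (5) equals $e^{G^2}-1$, where $G$ is centered normal with standard deviation $\epsilon\in\{\epsilon_x,\epsilon_y\}$. Moreover,

$$
\mathbb E(e^{G^2}-1)^2\le\mathbb E\,G^4e^{2G^2}=3\epsilon^4(1-4\epsilon^2)^{-5/2}.
$$

Averaging (5) over $\mathbf Z$ by Jensen's inequality and Cauchy–Schwarz gives inflation $O(\sqrt n\,\epsilon_x\epsilon_y)$. The Maxway bound for a general statistic is $n\epsilon_x\epsilon_y$ plus a non-product term. Part (c) does not apply directly here, because the likelihood ratios are unbounded.

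**Proposition 7 (the value of a surrogate).** *In (A) or (N), let all units share one working law, with $X$ binary and nondegenerate. Let the ideal experiment show each true pair $(X_i,Y_i)$ with probability $\pi\le1$.*

1. *Let $\pi>\lambda^*$ and $0<\alpha<1$. There are local alternatives with marginals $Q,R$ at which an asymptotically level-$\alpha$ ideal test has strictly larger limiting power than every real test of level $\alpha$ at $\mu^n$.*
2. *Let $\pi>\lambda$, and suppose $\mathbb P_\mu(Y=1\mid S)\in[\eta,1-\eta]$ for some $\eta>0$. Then the lower bound of Theorem 5(2) holds on a family (3) in which the marginals and the channel are known exactly.*

Thus an unrestricted procedure can approach the rate $\lambda^*$. A generic wrapper whose number of calls is subexponential in $n\delta^2$ cannot exceed the raw labeling rate $\lambda$.

## 5 Discussion

**Computation.** Algorithm 1 shows what is statistically possible, but it is not a practical general method. Its output is randomized, its constants are not optimized, and we report no simulations.

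Known structure can make it fast. Suppose $\varphi$ depends only on a sum of integer-valued terms, one per unit. Then $F_i$ depends on $v_{i+1:n}$ only through their partial sum. With at most $N$ values for each partial sum and alphabets of size $a$, the cost is $O(nNaK)$.

**Assumptions.** The power guarantee needs weak signals and a uniform bound on $P_i/\mu_i$, while exact validity needs neither. Proposition 4 shows that the emulation error need not vanish when $\delta$ is fixed. Unlike Maxway, we need a working law for $Y\mid Z$ rather than only a summary $g(Z)$. One can obtain it by regressing $Y$ on $g(Z)$, and that regression error enters (4) and (5) only through the product.

**Other procedures.** Theorem 2 also covers a bounded scalar estimator rounded to polynomial precision, at cost $O(\delta\log n)$. It covers the selection of $s$ out of $p$ items at cost $O(\delta s\log p)$. Fitting the working models on the test data remains outside our results.

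## Appendix: Proofs

### A.1 A one-step lemma

Put $\varepsilon=1/(5\log K)$ and $\beta=K^\varepsilon-1=e^{1/5}-1<2/9$. On the simplex, define the concave potential

$$
H(x)=\frac{\sum_kx_k^{1-\varepsilon}}{\varepsilon(1-\varepsilon)} .
$$

Since $1\le\sum_kx_k^{1-\varepsilon}\le1+\beta$ and $\varepsilon<0.29$,

$$
\max H-\min H\le1.6\log K. \tag{6}
$$

The next lemma shows that every clipping error is accompanied by a proportional increase in $H$. We drop the index $i$.

**Lemma A1.** *Assume (V), (W) and $\delta\log K\le\tau/45$. For every simplex-valued $f$,*

$$
d_{\rm TV}(P\mathcal Tf,P^\circ f)\le\frac{4\delta}{\tau}\big\{PH(\mathcal Tf)-P^\circ H(f)\big\}.
$$

*Proof.* Discard the indices with $m_k=0$. For these, $f_k=0$ almost surely under $\nu$ and $P^\circ$, and $(\mathcal Tf)_k=0$. Put

$$
r_k=z_k-c_k,\qquad a_k=m_k^{1-\varepsilon},\qquad \Gamma=\sum_ka_k\,\nu|r_k| .
$$

Then $a_k\ge m_k$ and $\sum_k(a_k-m_k)\le\beta$. We have $\sum_km_kz_k=0$ almost surely under $\nu$, so $\bar c=-\sum_km_kr_k$ and $\nu|\bar c|\le\Gamma$.

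*Step 1: the clipping error.* For bounded $g$ we have $P(Ag)=\nu(\vartheta g)$. Also $\nu z_k=\nu\vartheta=0$. Hence

$$
\eta_k:=P^\circ f_k-P(\mathcal Tf)_k=m_k\,\nu\{\vartheta(r_k+\bar c)\},\qquad
|\eta_k|\le\delta m_k(\nu|r_k|+\Gamma). \tag{7}
$$

It follows that $d_{\rm TV}(P\mathcal Tf,P^\circ f)=\frac12\sum_k|\eta_k|\le\delta\Gamma$. It remains to show that the potential increases by at least $\tau\Gamma/4$.

*Step 2: expansion of the potential.* For $y\ge-1$, let

$$
\ell(y)=\frac{1+(1-\varepsilon)y-(1+y)^{1-\varepsilon}}{\varepsilon(1-\varepsilon)} .
$$

Then $\ell(0)=\ell'(0)=0$ and $\ell''(y)=(1+y)^{-1-\varepsilon}$, so $\ell\ge0$. If $x_k=m_k(1+y_k)$, then

$$
H(x)=H(m)+\frac1\varepsilon\sum_ka_ky_k-\sum_ka_k\ell(y_k).
$$

Therefore

$$
PH(\mathcal Tf)-P^\circ H(f)=-\frac1\varepsilon\sum_k\frac{a_k\eta_k}{m_k}+\sum_ka_kP^\circ\ell(z_k)-\sum_ka_kP\ell\big(A(c_k-\bar c)\big). \tag{8}
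$$

By (7), the first term is at least $-(\delta/\varepsilon)(2+\beta)\Gamma$. Since $5(2+\beta)/45<1/4$, this is at least $-\tau\Gamma/4$.

*Step 3: the ideal observation.* On $[-\tau,\tau]$ we have $\ell''\ge(1+\tau)^{-2}$. Using the tangent lines at $\pm\tau$ outside this interval gives

$$
\ell(z_k)\ge(1+\tau)^{-2}\big(c_k^2/2+\tau|r_k|\big).
$$

Put $\omega=(1-\delta)(1+\tau)^{-2}$. Since $\tau\le\gamma/8$ and $\delta\le\tau/31$, we have $\omega\ge3/4$. As $P^\circ\ge(1-\delta)\nu$,

$$
\sum_ka_kP^\circ\ell(z_k)\ge\frac\omega2\sum_ka_k\nu(c_k^2)+\omega\tau\Gamma. \tag{9}
$$

*Step 4: the real observation.* For $|y|\le\gamma/4$ we have $\ell(y)\le(1-\gamma/4)^{-2}y^2/2$. Also

$$
\omega(1-\gamma/4)^2\ge1-\delta-2\tau-\gamma/2\ge1-\gamma .
$$

Condition (V) therefore gives $P\ell(A(c_k-\bar c))\le\frac\omega2\,\nu\{(c_k-\bar c)^2\}$. Since $|c_k|,|\bar c|\le\tau$, we have pointwise

$$
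\sum_ka_k\{(c_k-\bar c)^2-c_k^2\}=-\bar c^2+\sum_k(a_k-m_k)(\bar c^2-2\bar cc_k)\le3\beta\tau|\bar c| .
$$

Using $\nu|\bar c|\le\Gamma$ and $3\beta/2<1/3$,

$$
\sum_ka_kP\ell\big(A(c_k-\bar c)\big)\le\frac\omega2\sum_ka_k\nu(c_k^2)+\frac{\omega\tau\Gamma}3 . \tag{10}
$$

The quadratic terms in (9) and (10) cancel. Thus (8) is at least $(2\omega/3-1/4)\tau\Gamma\ge\tau\Gamma/4$. ∎

### A.2 Proof of Theorem 1

We may assume $\kappa^2:=\sum_i\kappa_i^2\le1$. The map $A_if-P_i(A_if)\mapsto P_i(A_if)$ is a well-defined linear functional of norm $\kappa_i$ on a subspace of centered functions in $L^2(P_i)$. By the Riesz theorem, there is $\Lambda_i$ with

$$
P_i\Lambda_i=0,\qquad P_i\Lambda_i^2=\kappa_i^2,\qquad P_i\{(1-\Lambda_i)A_if\}=0\quad\text{for all bounded }f .
$$

By (2), integrating $\mathcal T_if$ against $(1-\Lambda_i)P_i$ gives $\nu_if$. Apply this for $i=n,n-1,\dots,1$, using Fubini's theorem. With $\Lambda=\prod_i(1-\Lambda_i)$, we obtain $P(\Lambda\psi)=\nu\varphi$.

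For a set $E$ of outputs, write $\psi_E=\sum_{k\in E}\psi_k\in[0,1]$, and likewise $\varphi_E$. Since $P\Lambda=1$,

$$
|P\psi_E-\nu\varphi_E|=\big|P\{(\psi_E-\tfrac12)(1-\Lambda)\}\big|
\le\tfrac12\Big\{\prod_i(1+\kappa_i^2)-1\Big\}^{1/2}\le\tfrac12(e^{\kappa^2}-1)^{1/2}\le\kappa .
$$

If $P_i^\circ=\nu_i$ for every $i$, then $\kappa=0$. ∎

### A.3 Proof of Theorem 2

If $\delta\log K>\tau/45=\gamma/(360B)$, the claimed bound exceeds one. Otherwise, take independent $W_j\sim P_j$ and $V_j\sim P_j^\circ$, and put $G_i=F_i(W_{1:i},V_{i+1:n})$.

Apply Lemma A1 conditionally on $W_{1:i-1}$ and $V_{i+1:n}$. By convexity of total variation,

$$
d_{\rm TV}(\mathbb EG_i,\mathbb EG_{i-1})\le\frac{4\delta}\tau\{\mathbb EH(G_i)-\mathbb EH(G_{i-1})\}.
$$

The right side telescopes. Since $\mathbb EG_0=P^\circ\varphi$ and $\mathbb EG_n=P\psi$, (6) bounds the total error by $6.4\,\delta\log K/\tau\le52B\delta\log K/\gamma$. ∎

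### A.4 Proof of Corollary 3

Choose $\gamma\in(0,1/2)$ with $J\preceq(1-2\gamma)I$. Put $Af=\xi^\top I^{-1}b_f$, where $b_f=\nu_0(\zeta f)$. This is a bounded correction kernel. Its mean under parameter $\theta_i$ is $\theta_i^\top b_f$. So the ideal law is the one in (3), and (W) holds with $C\delta$ in place of $\delta$.

For every vector $a$, Cauchy–Schwarz gives

$$
(a^\top b_f)^2\le(a^\top Ja)\,\nu_0(f^2)\le(1-2\gamma)(a^\top Ia)\,\nu_0(f^2).
$$

Taking $a=I^{-1}b_f$ yields $\mu_0\{(Af)^2\}=b_f^\top I^{-1}b_f\le(1-2\gamma)\nu_0(f^2)$. For small $\delta_0$, each real law is at most $(1+\gamma)\mu_0$, so (V) holds. Now apply Theorem 2. ∎

### A.5 Proof of Proposition 4

Take $\delta_0\le1$ small enough that $\delta_0|\xi|$, $\delta_0|\zeta|$ and $\delta_0b$ are at most $1/2$. Let $p=\nu_0(\zeta\ge b)\in(0,1)$, and put

$$
m=\Big\lfloor\min\Big\{\frac{\log K}{2\log(1/p)},\frac1\delta\Big\}\Big\rfloor,\qquad x=m\operatorname{artanh}(\delta a)\in[m\delta a,\,2a].
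$$

For large $K$, we have $m\ge1$. Form $K$ blocks of $m$ units. Every unit in block $j$ has parameter $\delta s_j$, where the $s_j$ are independent fair signs. A procedure names a block and gains that block's sign.

In the real experiment, the posterior mean of $s_j$ is $\tanh\{\sum_{i\in j}\operatorname{artanh}(\delta\xi_i)\}\le\tanh x$. So every real procedure has expected gain at most $\tanh x$.

Call an ideal block *good* if all its scores are at least $b$. Let $\varphi$ name the first good block, or block 1 if none is good. By convexity, a block is good with probability $q\ge p^m\ge K^{-1/2}$. Given that a block is good, its sign has mean

$$
u\ge\tanh\{m\operatorname{artanh}(\delta b)\}\ge\tanh(bx/a).
$$

Given that it is not good, its sign has mean $-qu/(1-q)$. The expected gain of $\varphi$ is therefore $u\{1-(1-q)^{K-1}\}$.

The ratio $\tanh(bx/a)/\tanh x$ is bounded below on $(0,2a]$ by a constant greater than one. Also $(1-q)^{K-1}\le e^{-(K-1)/\sqrt K}$. For $K\ge K_0$, the ideal gain thus exceeds every real gain by at least $c'\tanh x\ge c''\min(1,\delta\log K)$. Gains lie in $[-1,1]$, so for some sign vector the output laws differ by at least half this amount in total variation. ∎

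### A.6 Proof of Theorem 5

*Part 1.* Strassen's (1965) theorem states that $\zeta\le_{\rm cx}\xi$ implies the existence of a coupling with $\mathbb E[\xi\mid\zeta]=\zeta$. Draw $W$ given $\xi$ and $V$ given $\zeta$, conditionally independently. Then $W\sim\mu_0$, $V\sim\nu_0$, and $\mathbb E[\xi(W)\mid V]=\zeta(V)$.

The conditional law of $V$ given $W$ therefore maps $(1+\theta_i^\top\xi)\mu_0$ to $(1+\theta_i^\top\zeta)\nu_0$. Apply it to every unit and call $\varphi$ once.

*Part 2.* Choose a convex $G$ with $\Delta:=\nu_0G(\zeta)-\mu_0G(\xi)>0$. The scores are bounded, so by uniform approximation we may take $G(y)=\max_j(b_j^\top y-a_j)$ over finitely many $j$. Let $j(v)$ be the first maximizer at $y=\zeta(v)$.

Draw the $s_i$ independently and uniformly from $\{-1,1\}^d$, and set $\theta_i=\delta s_i$. Define

$$
T_s(v)=\sum_i\{b_{j(v_i)}^\top s_i-\delta a_{j(v_i)}\},\qquad
\varphi_s(v)=\mathbf 1\big\{T_s(v)\ge n\delta(\mu_0G(\xi)+2\Delta/3)\big\}.
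$$

All probabilities below include the randomness of $s$.

In the ideal experiment, the pairs $(s_i,V_i)$ are i.i.d., with $V_i\sim\nu_0$ and $\mathbb E[s_i\mid V_i]=\delta\zeta(V_i)$. Hence $\mathbb ET_s(V)=n\delta\,\nu_0G(\zeta)$. The summands are bounded, so Hoeffding's inequality gives $\mathbb P(\varphi_s(V)=0)\le e^{-cn\delta^2}$.

In the real experiment, $W\sim\mu_0^n$. Given $W$, the $s_i$ are independent with means $\delta\xi(W_i)$. So, for every $v$,

$$
\mathbb E[T_s(v)\mid W]\le\delta\sum_iG(\xi(W_i)).
$$

Outside an event of probability at most $e^{-cn\delta^2}$, the right side is at most $n\delta(\mu_0G(\xi)+\Delta/3)$. For such $W$, Hoeffding's inequality gives $\mathbb P(\varphi_s(v)=1\mid W)\le e^{-cn\delta^2}$ for every $v$.

Run a wrapper with at most $q$ calls on the test $\varphi\equiv0$. Its queries depend only on $W$ and its random seed. Its run on $\varphi_s$ is identical unless $\varphi_s$ equals one at one of these queries. That event has probability at most $(q+1)e^{-cn\delta^2}$.

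The first run must reject with probability at most $1/4$. The second must reject with probability at least $3/4-e^{-cn\delta^2}$. Hence $(q+2)e^{-cn\delta^2}\ge1/2$.

*Part 3.* Every ideal power function is $Cn$-Lipschitz in $\|\theta\|_\infty$. Choose a net $\mathcal N$ of mesh $\epsilon/(Cn)$, with $\log|\mathcal N|\le Cn\log(2n/\epsilon)$.

For $V\sim\nu_0^n$, the variable $\varphi(V)\prod_i(1+\theta_i^\top\zeta(V_i))$ has mean $P_\theta^\circ\varphi$. Its second moment is at most $\prod_i(1+\theta_i^\top J\theta_i)\le e^{Cn\delta^2}$. Use the same draws of $V$ for all $\theta\in\mathcal N$. Median-of-means and a union bound show that, with probability at least $1-\epsilon$, the stated number of calls estimates all these means within $\epsilon$.

Fix in advance a finite list of tests whose power vectors on $\mathcal N$ are $\epsilon$-dense, in supremum norm, among all such vectors. Select the test closest to the estimates. On the event above, its power is within $3\epsilon$ of that of $\varphi$ on $\mathcal N$, and within $5\epsilon$ everywhere.

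This selection is independent of the real data. Applying Corollary 3 to the selected test needs no further calls and gives total error at most $6\epsilon+C\delta$. Rescale $\epsilon$ to finish. ∎

### A.7 Proof of Theorem 6

Fix a unit. Let

$$
\Pi f(x,y)=\int f\,d\{(\mathbf e_x-Q)\otimes(\mathbf e_y-R)\}.
$$

This is the orthogonal projection in $L^2(Q\otimes R)$ onto the functions centered in each argument. Write $\|\cdot\|$ for the norm of that space. We first show that, in every scenario,

$$
P(Af)=\pi\,(tD+\Delta^X\otimes\Delta^Y)f,\qquad \mu(Af)=0,\qquad \mu\{(Af)^2\}=\frac{\pi^2}{\lambda^*}\|\Pi f\|^2 . \tag{11}
$$

In (F), $Af=\pi\Pi f$, and (11) follows by expanding the product measure.

For binary $Y$, we have $\mathbf e_y-R=\sigma(y)\,\sigma R$. Hence $\Pi f(x,y)=u_f(x)\sigma(y)$, where $Qu_f=0$ and $Q(u_f^2)=\|\Pi f\|^2$. Moreover $Af=\pi u_f(X)U$.

The measures $\sigma(Y)\sigma R$ and $\bar\sigma(S)\sigma R$ are differences of probability laws, so each has total variation norm at most $2$. Thus $U\sigma R$ has norm at most $4/\lambda$ in (A) and $2/\lambda^*$ in (N). This gives the stated values of $B$.

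Every centered function of $Y$ is a multiple of $\sigma$, so $\mathbb E_\mu[\bar\sigma(S)\mid Y]=\rho^2\sigma(Y)$. Direct calculation then gives, in both (A) and (N),

$$
\mathbb E_\mu[U\mid Y]=\sigma(Y),\qquad \mathbb E_\mu U^2=1/\lambda^* .
$$

Since $X$ is independent of $U$ under $\mu$, the last two identities in (11) follow.

For the first identity, in (A) we have $\mathbb E_P[U\mid X,Y,S]=\sigma(Y)$. In (N), nondifferentiality gives $\mathbb E_P[U\mid X,Y]=\mathbb E_P[U\mid Y]$. In both cases,

$$
\operatorname{Cov}_P(u_f(X),U)=t\operatorname{Cov}_P(u_f(X),\sigma(Y))=t\,D(\Pi f)=t\,Df,
$$

where the last step holds because $D$ has zero marginals. Also $\mathbb E_Pu_f(X)\cdot\mathbb E_PU=(\Delta^X\otimes\Delta^Y)f$. This proves (11).

*(a)* By (11), $P_i^\circ=\nu_i$ for every $i$. By Theorem 1, $p_{\rm em}$ has exactly the law of the valid $p$-value (1) under $\nu$.

*(b)* Under $H_0$, (11) and Cauchy–Schwarz give

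$$
|P(Af)|=\pi|(\Delta^X\otimes\Delta^Y)(\Pi f)|\le\pi d_xd_y\|\Pi f\| .
$$

If $P\ge c_0\mu$, then

$$
\operatorname{Var}_P(Af)=\min_aP\{(Af-a)^2\}\ge c_0\operatorname{Var}_\mu(Af)=c_0\pi^2\|\Pi f\|^2/\lambda^* .
$$

Thus $\kappa_i^2\le\lambda_i^*d_{x,i}^2d_{y,i}^2/c_0$, and Theorem 1 gives (4).

In (F) and (A), $\mathbb E_P[Af\mid X,Y]=\pi\Pi f(X,Y)$. Hence $\operatorname{Var}_P(Af)\ge\pi^2\operatorname{Var}_P(\Pi f)$. Put $a=dQ/dP^X-1$ and $b=dR/dP^Y-1$. Under $H_0$,

$$
P(Af)=\pi\operatorname{Cov}_P\big(\Pi f(X,Y),\,a(X)b(Y)\big).
$$

Therefore $\kappa_i^2\le\chi^2(Q_i\|P_i^X)\chi^2(R_i\|P_i^Y)$, which gives (5).

*(c)* By (11), $P^\circ=\pi\widetilde P+(1-\pi)\mathbf e_*$, so (W) holds. Since $\pi\|\Pi f\|^2\le\nu(f^2)$,

$$
P\{(Af)^2\}\le(1+\gamma)\frac{\pi}{\lambda^*}\nu(f^2)=(1+\gamma)(1-2\gamma)\nu(f^2)\le(1-\gamma)\nu(f^2).
$$

So (V) holds, and Theorem 2 applies with $K=M+1$. ∎

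### A.8 Proof of Proposition 7

Let $u(X)$ be $X$ standardized under $Q$.

*Part 1.* Multiply the working law of $(X,Y,S)$ by $1+h/\sqrt n$, where

$$
h=u\{\bar\sigma+(\sigma-\bar\sigma)/\lambda\}\ \text{ in (A)},\qquad h=u\sigma\ \text{ in (N)} .
$$

Both choices are bounded and preserve $Q$ and $R$. The second also preserves the channel.

In (A), the real score is $uU$ and the score of the pair $(X,Y)$ is $u\sigma/\lambda^*$. In (N), these scores are $\lambda^*uU$ and $u\sigma$. In both cases the ideal and real informations satisfy $J=I\pi/\lambda^*>I$.

By local asymptotic normality and the Neyman–Pearson lemma, every real level-$\alpha$ test has limiting power at most $\Phi(\sqrt I-z_{1-\alpha})$. The ideal one-sided score test has limiting power $\Phi(\sqrt J-z_{1-\alpha})$, which is larger.

*Part 2.* Multiply the working law of unit $i$ by $1+\theta_iu\sigma$. This is a family (3), with real score $\xi=Lu\sigma+(1-L)u\bar\sigma$. The ideal score $\zeta$ equals $u\sigma$ on nonblank units and zero on blanks.

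Let $b=\max u\sigma>0$ and $a=(1-\eta)b$. The value $u(X)\bar\sigma(S)$ is an average of $u(X)\sigma(0)$ and $u(X)\sigma(1)$, with both weights at least $\eta$. One of these two values is negative, so $u\bar\sigma\le a$. Therefore

$$
\mathbb E(\xi-a)_+=\lambda\,\mathbb E(u\sigma-a)_+<\pi\,\mathbb E(u\sigma-a)_+=\mathbb E(\zeta-a)_+ .
$$

The convex order fails, and Theorem 5(2) applies. ∎

## References

- Ai, J. and Niu, Z. (2026). Conditional independence testing through marginal permutation. arXiv:2611.03255.
- Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.
- Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *JRSS B* 82.
- Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B* 80.
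- Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* 2.
- Li, S. and Liu, M. (2023). Maxway CRT: improving the robustness of the model-X inference. *JRSS B* 85. arXiv:2203.06496.
- Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
- Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory* 64.
- Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. Math.* 171.
- Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. *Ann. Statist.* 52.
- Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. arXiv:1608.01824.
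- Reyero-Lobo, A., Meziu, M., Arias, S. U. and Grünwald, P. (2026). Sequential conditional independence testing with machine learning models. arXiv:2610.11388.
- Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
- Shaer, S., Maman, G. and Romano, Y. (2023). Model-X sequential testing for conditional independence via testing by betting. *AISTATS*.
- Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
- Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.
- Zhang, Y., Chen, Z. and Leng, C. (2026). CRT\*: conditional randomization testing with heterogeneous external and unlabeled data. arXiv:2607.17859.
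- Zhang, Y., Huang, L., Yang, Y. and Shao, X. (2024). Doubly robust conditional independence testing with generative neural networks. arXiv:2407.17694.
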